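# How Many Objectives Does a Pareto Front Need to Reveal Its MDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto front of a multi-objective Markov decision process (MO-MDP) can be computed exactly from the model. We ask whether the model can be computed from the front. Call a vector reward *revealing* if, whatever the dynamics, its Pareto front determines the return of every stationary policy under every other reward. The front is given only as a subset of $\mathbb R^D$, with no policies attached.

We find how many objectives a revealing reward needs. The number stays bounded as the state and action spaces grow, but it has a threshold in the discount factor: it is **three for $\gamma<1/2$ and four for $\gamma>1/2$**. The upper bounds come from explicit rewards and a reconstruction algorithm. The main result is the lower bound. For $\gamma>1/2$, every three-objective reward on a large two-action MDP admits two inequivalent environments with the same Pareto front and the same optimal policies at every preference.

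## 1 Introduction

Li, Ju and Shroff [1] showed that neighboring vertices of the Pareto front of an MO-MDP almost surely correspond to policies that differ at one state. They used this to compute the front from the model.

Their picture also suggests that the front carries information about the model. Consider a quadrilateral face obtained by changing the actions at two states. If actions had no effect on transitions, the face would be a parallelogram. Its deviation from a parallelogram records how each action changes the time spent at the other state.

It is not clear how much can be learned in this way. The kernel has about $S^2A$ parameters, while the front lives in only $D$ dimensions and averages over the initial state. Moreover, the unknown kernel decides which faces appear. This leads to the question:

> *How many objectives are needed for the Pareto front to determine the dynamics?*

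Our contributions are as follows.

1. **Impossibility with three objectives.** For $\gamma>1/2$, no three-objective reward is revealing on a sufficiently large two-action MDP. We assume nothing about the reward, and the result persists if the observer also sees all optimal policies. Two objectives fail for every $\gamma$.

2. **Matching reconstruction.** We give an explicit revealing reward with three objectives for $\gamma<1/2$, and one with four objectives for every $\gamma$. Both work for all $S$ and $A$ and for every kernel, including degenerate ones.

At $\gamma=1/2$, the total weight $\gamma/(1-\gamma)$ of future rewards equals the weight of the present reward. This is the only discount factor for which we do not determine the answer.

## 2 Related work

Work on exact Pareto fronts has studied the forward problem. The results of [1] were carried over to average costs by Luo and Pappas [2]. Sheebaelhamd et al. [3] extended the distance-one property to instances in which several policies share a return.

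A second line of work recovers dynamics from agents. Richens et al. [4] extract a kernel from policies that achieve multi-step temporal goals. Letcher et al. [5] recover it from goal-conditioned $Q$-values. For finite deterministic MDPs one generic goal suffices, while their guarantees for stochastic kernels use as many goals as states. Batra [6] characterizes the kernels that share their optimal actions for *every* state–action reward. Our notion of equivalent environments is in the spirit of value equivalence [7].

Compared with these works, we use at most four fixed reward functions, observe neither policies nor per-state values, and prove that the number of objectives is optimal.

The lower bound uses Ramsey's theorem and ideas of Erdős and Szekeres [8]. The extraction of rapidly varying subsequences is due to Rosenthal for numbers and to Pór for vectors; see [9]. Lemmas 5 and 6 are variants of those results, and Lemma 5 also uses the idea of Richardson extrapolation. We prove the versions we need.

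## 3 Recovering an MDP from its Pareto front

### 3.1 Preliminaries on MO-MDP

Fix $S$ states, actions $\{0,\dots,A-1\}$ with $A\ge2$, and $\gamma\in(0,1)$. Throughout,
$$K=\frac{\gamma}{1-\gamma}.$$
An *environment* consists of a kernel $P$ and an initial distribution $\mu$. As in [1], we assume that $\mu>0$.

The occupancy measure of a stationary policy $\pi$ is $\rho^\pi(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. Put $b(s,a)=\mathbf 1_s-\gamma P(\cdot|s,a)\in\mathbb R^S$. The map $\pi\mapsto\rho^\pi$ is a bijection onto the polytope
$$\mathbb L=\Big\{\rho\ge0:\ \sum_{s,a}\rho(s,a)\,b(s,a)=\mu\Big\},\tag{1}$$
with inverse $\pi(a|s)\propto\rho(s,a)$ [10, §6.9].

Two environments are *equivalent* if they have the same $\mathbb L$. This says exactly that every stationary policy has the same return in both under every reward. No Pareto front can separate equivalent environments.

For a reward $r(s,a)\in\mathbb R^D$, the return is $J^\pi=\sum_{s,a}\rho^\pi(s,a)r(s,a)$. The *Pareto front* is the set of non-dominated returns. For a preference $w\ge0$, let
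$$F(w)=\max_\pi w^\top J^\pi .$$
The maximum is attained on the front. Conversely, the front is the set of maximal points of $\{z:w^\top z\le F(w)\text{ for all }w\ge0\}$. Thus the front and $F$ determine each other.

**Definition 1.** A reward $r$ is *revealing* if any two environments with the same Pareto front under $r$ are equivalent. Let $D^*(\gamma)$ be the least $D$ such that a revealing reward with $D$ objectives exists for all $S$ and $A$.

**Theorem 1.** *We have*
$$D^*(\gamma)=\begin{cases}3,&0<\gamma<1/2,\\ 4,&1/2<\gamma<1.\end{cases}$$

This follows from Theorems 2 and 3 below.

### 3.2 Algorithm Overview

The rewards we construct vanish on action $0$. We call each of the other $n=S(A-1)$ state–action pairs a *switch*. A switch $e$ has state $s_e$ and scalarized reward $\xi_e=w^\top r(e)$.

Let $B_0$ be the invertible matrix with columns $b(s,0)$, and let $B_1$ have columns $b(e)$. Define
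$$d=B_0^{-1}\mu>0,\qquad M=\operatorname{diag}(d)^{-1}B_0^{-1}B_1\in\mathbb R^{S\times n}.$$

**Lemma 1.** *The matrix $M$ determines $\mathbb L$. If the transitions of action $0$ are known, it determines $P$ and $\mu$.*

The algorithm has three steps.

(a) **Anchoring.** For each switch $e$, choose a preference at which only $e$ is worth using. The optimal value there gives $M_{s_e,e}$.

(b) **Probing.** Move the preference so that a switch $f$ remains profitable while another switch $e$ becomes profitable. The point at which this happens gives $M_{s_f,e}$.

(c) **Assembly.** Apply Lemma 1.

### 3.3 Reconstruction from the front

For a set $E$ of switches, let $s(E)$ be the set of their states. Let $M[E]$ be the submatrix with rows $s(E)$ and columns $E$, and put $h_E=\max(0,\max_{e\in E}\xi_e)$. Set $K_{e,E}=K$ if $s_e\notin s(E)$, and $K_{e,E}=1/(1-\gamma)$ otherwise. We abbreviate $E\cup\{e\}$ to $E+e$.

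**Definition 2.** An *anchor* for $e$ is a preference $w>0$ with $\xi_e>0$ and $\xi_{e'}\le-K\xi_e$ for all switches $e'\ne e$.

For distinct $e,f\notin E$, a *probe* for $(E,f,e)$ is a segment $[w^-,w^+]$ of positive preferences such that:

- **(P1)** $\xi_f>Kh_E$ on the segment;
- **(P2)** $\xi_{e'}\le-Kh_{E+e+f}$ on the segment, for all $e'\notin E+e+f$;
- **(P3)** $\xi_e<-Kh_{E+f}$ at $w^-$, and $\xi_e>K_{e,E+f}\,h_{E+f}$ at $w^+$.

These conditions do not involve the environment.

Let $\lambda^E(w)\in\mathbb R^S$ be the solution of
$$\min\Big(\lambda_s,\ \min_{e\in E:\,s_e=s}\big[(M^\top\lambda)_e-\xi_e\big]\Big)=0\quad\text{for all }s.\tag{2}$$
Lemma 4 shows that this solution is unique and can be computed from $w$ and $M[E]$.

**Algorithm 1: Reconstruction**

*Input:* $F$, an anchor for each switch, and an ordered list of probes.

1. For each $e$, set $M_{s_e,e}=\xi_e/F$, evaluated at its anchor.
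2. For each probe $(E,f,e)$ with $s_f\notin s(E+e)$:
   - Starting from $w^-$, find the first point $w^*$ in the closure of the set of points on the segment where $F>\mathbf 1^\top\lambda^{E+f}$.
   - Solve $\xi_e(w^*)=\sum_sM_{s,e}\lambda^{E+f}_s(w^*)$ for $M_{s_f,e}$.
3. Return $\mathbb L$ using Lemma 1.

## 4 Why does the answer change at one half?

The argument has three parts. Complete proofs are in the appendices.

1. **Sufficiency of probes.** A reward with enough probes is revealing. Three objectives supply enough when $K<1$.
2. **Invisible changes.** A linear dependence among value functions on a suitable set of preferences lets us change the kernel without changing the front.
3. **Forcing a dependence.** When $K>1$, such a dependence can be created for every three-objective reward.

### 4.1 Sufficiency of Probes

**Lemma 2.** *At an anchor for $e$, we have $M_{s_e,e}=\xi_e/F$. If $(E,f,e)$ and $(E,e,f)$ both have probes, then $F$, $M[E+e]$ and $M[E+f]$ determine $M[E+e+f]$.*

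Number the switches $e_1,\dots,e_n$ so that their states repeat with period $S$.

**Theorem 2.** *The following rewards, with $r(s,0)=0$, are revealing:*

1. *$r(e_j)=(1,-L^j,-L^{-j})$ with $L=8/(1-K)$, when $\gamma<1/2$;*
2. *$r(e_j)=L^{2j}(1,-j,j^2,-j^3)$ with $L$ sufficiently large in terms of $n$ and $\gamma$, for every $\gamma$.*

**Proof Sketch.** Under the first reward, a preference can give any window of consecutive switches rewards close to $1$ and make all other switches unprofitable. The future consequences of a switch are worth at most $K<1$, so they cannot overturn its immediate reward. Moving the ends of the window gives the probes.

Under the second reward, a preference is a cubic polynomial in $j$. Its roots isolate two switches $e_i,e_k$ among those with index at least $i$. The factor $L^{2j}$ makes the earlier switches negligible.

### 4.2 Invisible Changes

For the lower bounds, let $A=2$ and let $r$ be arbitrary. Each state $u$ gives two linear forms in $w$:
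$$a_u=w^\top r(u,0),\qquad \xi_u=w^\top\big(r(u,1)-r(u,0)\big).$$
Renaming the two actions at $u$ changes the sign of $\xi_u$. For two states $t,t'$, define
$$W=\{w\ge0:\ \xi_t(w)\,\xi_{t'}(w)\le0\}.$$

**Lemma 3.** *Suppose that the states other than $t,t'$ carry a kernel of their own, with optimal value vector $V(w)$. Suppose also that some $\delta\neq0$ satisfies $\mathbf 1^\top\delta=0$ and $\delta^\top V=0$ on $W$. Then there are two inequivalent environments with the same Pareto front and the same optimal actions at every state for every $w\ge0$.*

**Proof Sketch.** Shift the transition of action $1$ by $\varepsilon\delta$ at $t$ and by $-\varepsilon\delta$ at $t'$. On $W$ the shifts have no value. Outside $W$ the two states choose the same action, so the effects cancel.

### 4.3 Forcing a Dependence

**Theorem 3.** *Let $A=2$. The conclusion of Lemma 3 holds for every reward in each of the following cases:*

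1. *$D\le2$ and $S\ge9$;*
2. *$D=3$, $\gamma>1/2$, and $S$ is sufficiently large in terms of $\gamma$.*

**Proof Sketch.** With three objectives, the equations $\xi_u=0$ define lines in the plane of normalized preferences. Apart from a simple degenerate case, Ramsey's theorem finds many lines in a rigid normal form.

We connect six states to absorbing states on both sides of $t,t'$ in the resulting order. The transition probabilities cancel the arbitrary forms $a_u$ exactly and give all six states the same switching boundary inside $W$. The required future effect is arbitrarily close to the size of the immediate reward, so it is available whenever $K>1$. A common switching boundary then gives the dependence required by Lemma 3.

**Remark.** Suppose that we admit only kernels in which any two actions at the same state are within total variation distance $\sigma\in(0,1]$. All proofs hold with $K=\sigma\gamma/(1-\gamma)$, and the threshold moves to $\gamma=1/(1+\sigma)$.

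## 5 A Worked Example

Let $S=A=2$, $\gamma=1/3$ and $\mu=(1/2,1/2)$. The switch $e_1$ moves from state $1$ to state $2$, and every other action stays in place. Under the first reward of Theorem 2, with $r_j=r(e_j)$, the front is the quadrilateral with vertices
$$0,\qquad \tfrac12r_1,\qquad \tfrac12r_1+r_2,\qquad \tfrac34r_2 .$$
The anchors give $M_{1,e_1}=2$ and $M_{2,e_2}=4/3$.

While $e_2$ is in use, $\lambda_2=\frac34\xi_2$, and the front shows that $e_1$ becomes profitable at $\xi_1=-\frac12\xi_2$. Hence $M_{2,e_1}=-2/3$. While $e_1$ is in use, $e_2$ becomes profitable at $\xi_2=0$, so $M_{1,e_2}=0$. The unequal parallel sides have exposed the transition from state $1$ to state $2$.

## 6 Conclusion and Future Directions

A Pareto front with a constant number of objectives can determine an MDP up to equivalence. The optimal number changes from three to four when the future outweighs the present.

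Several questions remain. At $\gamma=1/2$ we know only that $D^*\in\{3,4\}$. Our lower bound uses two actions, which suffices for Theorem 1, but we have not proved it separately for each larger $A$. It also uses specially chosen kernels, so it does not decide whether three objectives suffice for almost every environment. Finally, our rewards have exponential range and the reconstruction uses the exact front. Stable recovery from an approximate front may need more objectives.

## Appendix A: Supporting Lemmas

The first lemma assumes that $r(s,0)=0$. Fix $w$, and let $V_E$ be the optimal value vector when only action $0$ and the switches in $E$ are allowed. Put $F_E=\mu^\top V_E$. The advantage of a switch $e$ is $g^E_e=\xi_e-b(e)^\top V_E$, which is continuous in $w$.

**Lemma 4 (Restricted MDPs).**

(a) *The unique solution of (2) is $\lambda^E=\operatorname{diag}(d)B_0^\top V_E$. It is nonnegative, vanishes outside $s(E)$, and is determined by $w$ and $M[E]$.*

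(b) *$F_E=\mathbf 1^\top\lambda^E$ and $g^E_e=\xi_e-\sum_sM_{s,e}\lambda^E_s$.*

(c) *$F_{E+e}>F_E$ if and only if $g_e^E>0$. If $g_e^E\le0$ for all $e\notin E$, then $F=F_E$.*

(d) *$\xi_e-K_{e,E}h_E\le g^E_e\le\xi_e+Kh_E$.*

*Proof.* The substitution $\lambda=\operatorname{diag}(d)B_0^\top V$ is invertible and gives
$$b(s,0)^\top V=\lambda_s/d_s,\qquad b(e)^\top V=(M^\top\lambda)_e,\qquad \mu^\top V=\mathbf 1^\top\lambda .$$
It therefore turns the Bellman optimality equation, whose unique solution is $V_E$, into (2). For $s\notin s(E)$, equation (2) reads $\lambda_s=0$. The remaining equations then involve only $M[E]$. This proves (a) and (b).

Adding switches with nonpositive advantage leaves $V_E$ a solution of the Bellman equation. If $g_e^E>0$, then $V_{E+e}\ge V_E$ and $V_{E+e}\ne V_E$. Since $\mu>0$, this proves (c).

For (d), note that $0\le V_E\le h_E/(1-\gamma)$ and
$$g_e^E=\xi_e+\gamma\big(P(\cdot|e)-P(\cdot|s_e,0)\big)^\top V_E-\lambda^E_{s_e}/d_{s_e}.$$
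The middle term has absolute value at most $Kh_E$. Also $\lambda^E_{s_e}\ge0$, with equality if $s_e\notin s(E)$. When $s_e\in s(E)$, the lower bound follows from $g_e^E\ge\xi_e-V_E(s_e)$. ∎

For index sets, $I<I'$ means that every element of $I$ precedes every element of $I'$.

**Lemma 5 (Extrapolation).** *Fix $k,m\ge1$ and $\varepsilon>0$. For every sufficiently long sequence $v_1,\dots,v_N\in\mathbb R^k$, there are index sets $I_1<\dots<I_m$, real weights $\omega_u$ and a point $o$ such that, for each $j$,*
$$\sum_{u\in I_j}\omega_u=1,\qquad\sum_{u\in I_j}|\omega_u|\le1+\varepsilon,\qquad\sum_{u\in I_j}\omega_uv_u=o .$$
*The required length depends only on $k,m,\varepsilon$.*

*Proof.* First let $k=1$. Fix a large integer $T$ and put $\eta=2/(T-1)$. Starting with all terms, repeat the following step $2m$ times. Divide the range of the current terms into $T$ equal intervals and choose the most populated one. Record the extreme term farther from that interval, and keep only the terms in the interval.

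For $N\ge mT^{2m}$, at least $m$ terms always remain. If they ever become all equal, use $m$ singletons. Otherwise, let $o$ be a value remaining at the end.

When the range has length $R$, the recorded term is at distance at least $(R-R/T)/2$ from $o$. All terms recorded later are within $R/T$ of $o$. Thus any two recorded terms can be named $z,z'$ so that $z\ne o$ and $|z'-o|\le\eta|z-o|$. Then
$$o=(1-\tau)z'+\tau z,\qquad|\tau|\le\frac{\eta}{1-\eta}.$$
Sort the $2m$ recorded terms by index and pair them consecutively. For large $T$, these pairs are the required sets.

For $k>1$, use a tolerance $\varepsilon'$ with $(1+\varepsilon')^2=1+\varepsilon$. Apply the scalar case to the first coordinate, obtaining many blocks. Replace each block by its weighted sum, and apply induction to the other coordinates. The weights multiply. The first coordinate stays constant because the new weights sum to one. ∎

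**Lemma 6 (Normal form).** *Fix integers $N,L\ge2$. From any sufficiently large family of linear forms on $\mathbb R^3$, every three of which are independent, one can select $N$ forms, order them and change their signs so that*
$$\xi_u=m_uq_u,\qquad q_u=Z-x_uX-y_uY .$$
*Here $X,Y,Z$ are linear forms, and $m_u,x_u,y_u$ are positive numbers with*
$$m_u\le m_{u+1},\qquad x_u\ge Lx_{u+1},\qquad y_{u+1}\ge Ly_u .$$
*Moreover, if $w\ge0$, $X(w)<0$ and $Y(w)<0$, then every $\xi_u(w)$ is positive. The required size depends only on $N$ and $L$.*

*Proof.* Each selection below keeps a number of forms that tends to infinity with the size of the family.

*Step 1: orientation.* Let $\ell(w)=w_1+w_2+w_3$. Modulo $\ell$, at most one form vanishes and at most two share a line. Keep forms with pairwise independent images. Change signs so that these images have angles in $[0,\pi)$, and order them by angle. For $i<j<k$ we then have
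$$\xi_j=\alpha\xi_i+\beta\xi_k+\eta\ell,\qquad\alpha,\beta>0,\quad\eta\ne0.\tag{3}$$
By Ramsey's theorem, we may assume that $\eta$ has the same sign for all triples. After negating all forms if necessary, it is positive.

In the plane $\ell=1$, lines $\xi_i=0$ and $\xi_j=0$ meet at a point $o_{ij}$. By (3), $\xi_u(o_{ij})$ is positive for $i<u<j$ and negative for $u<i$ or $u>j$. Consequently, the crossings of a line with the earlier lines occur along it in index order. The same holds for its crossings with the later lines.

*Step 2: cross-ratios.* Four collinear points in order have cross-ratio
$$\frac{|z_1z_3|\,|z_2z_4|}{|z_1z_2|\,|z_3z_4|},$$
which is unchanged by reversal. Among any $2L+4$ collinear points, some four have cross-ratio at least $L$. Indeed, the smallest gap has at least $L+1$ gaps on one side. Take its endpoints and the two outermost points on that side.

Color each increasing five-tuple of lines by the answers to two questions. Do the first four cut the fifth with cross-ratio at least $L$? Do the last four cut the first with cross-ratio at least $L$? Ramsey's theorem gives a long monochromatic sequence. By the previous paragraph, both answers on it are yes.

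*Step 3: coordinates.* Let $f,f'$ be the first two lines of this sequence, and let $l',l$ be the last two. Put
$$O=o_{fl},\qquad O_1=o_{ff'},\qquad O_2=o_{l'l}.$$
These points are not collinear. Set $X=-\xi_f$ and $Y=-\xi_l$, and define $Z$ by $Z(O)=1$ and $Z(O_1)=Z(O_2)=0$. At the three points, the vector $(X,Y,Z)$ is a positive multiple of $(0,0,1)$, $(0,1,0)$ and $(1,0,0)$, respectively.

Every remaining $\xi_u$ is positive at $O$ and negative at $O_1$ and $O_2$. It therefore has the stated expression with $m_u,x_u,y_u>0$.

Now $x_u$ is the value of $Z/X$ at $o_{ul}$, so it is proportional to $|o_{ul}O_2|/|o_{ul}O|$. Hence $x_u/x_{u+1}$ is the cross-ratio of $O,o_{ul},o_{u+1,l},O_2$. Similarly, $y_{u+1}/y_u$ is the cross-ratio of $O_1,o_{fu},o_{f,u+1},O$. Both are at least $L$. The assertion about $X,Y<0$ is (3) applied to $f<u<l$.

Finally, pass to a subsequence on which $m_u$ is monotone. If it is nonincreasing, reverse the order and exchange $(X,x)$ with $(Y,y)$. ∎

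## Appendix B: Sufficiency of Probes

**Proof of Lemma 1.** Split $\rho$ into its action-$0$ part $\rho_0$ and its switch part $\rho_1$. The equation in (1) becomes
$$\rho_0=\operatorname{diag}(d)(\mathbf 1-M\rho_1).$$
Every column of $B_0$ and $B_1$ sums to $1-\gamma$, so $d^\top M=\mathbf 1^\top$. The columns $b(s,1)$ form an invertible matrix, so $M$ has rank $S$. Thus $M$ determines $d$, and hence $\mathbb L$. If $B_0$ is known, then $B_1=B_0\operatorname{diag}(d)M$ and $\mu=B_0d$. ∎

**Proof of Lemma 2.** At an anchor, Lemma 4 gives $F=F_{\{e\}}=\lambda^{\{e\}}_{s_e}>0$. Equation (2) then forces $M_{s_e,e}F=\xi_e$.

For the second assertion, the only possibly unknown entries are $M_{s_f,e}$ and $M_{s_e,f}$. By symmetry, consider the first. We may assume that $s_f\notin s(E+e)$, since otherwise it is already known. Work on the probe for $(E,f,e)$.

By (P1) and Lemma 4(d), $g_f^E>0$. This implies that $\lambda^{E+f}_{s_f}>0$. Otherwise $\lambda^{E+f}$ would also solve (2) for $E$, giving $V_{E+f}=V_E$ and contradicting Lemma 4(c).

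By (P2), $F=F_{E+e+f}$. Therefore
$$F>\mathbf 1^\top\lambda^{E+f}\quad\Longleftrightarrow\quad g_e^{E+f}>0 .$$
The condition on the left is known from $F$ and $M[E+f]$, so the point $w^*$ of Algorithm 1 is determined by the data. By (P3), $g_e^{E+f}$ is negative at $w^-$ and positive at $w^+$. Hence $w^*$ exists, and continuity gives $g_e^{E+f}(w^*)=0$. At this point,
$$\xi_e=\sum_{s\in s(E)}M_{s,e}\lambda_s^{E+f}+M_{s_f,e}\lambda_{s_f}^{E+f}.$$
The only unknown is $M_{s_f,e}$, and its coefficient is positive. ∎

**Proof of Theorem 2.** Identify $e_j$ with $j$. By Lemma 1, it suffices to determine $M$.

*(1) Three objectives.* Put $\varepsilon=(1-K)/4$, so that $L=2/\varepsilon$. For $i\le k$ and $\alpha,\beta\in[\varepsilon,2]$, the preference $w=(1,\beta L^{-k},\alpha L^i)$ gives
$$\xi_j=1-\alpha L^{i-j}-\beta L^{j-k}.$$
Every $\xi_j$ is less than $1$, so every $h_E$ is less than $1$. For $j\notin[i,k]$ we have $\xi_j<1-\varepsilon L=-1$. In particular, $i=k$ and $\alpha=\beta=\varepsilon$ give an anchor for $k$.

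Suppose that $0<k-i<S$, and let $E=\{i+1,\dots,k-1\}$. The switches $i,\dots,k$ have distinct states, so the constant in (P3) is $K$. Fix $\beta=\varepsilon$ and let $\alpha$ decrease from $2$ to $\varepsilon$. Throughout,
$$\xi_k\ge1-\varepsilon-2/L=1-2\varepsilon>K .$$
Meanwhile, $\xi_i$ starts below $-1$ and ends above $K$. This is a probe for $(E,k,i)$. Exchanging the roles of $\alpha$ and $\beta$ gives one for $(E,i,k)$.

By Lemma 2 and induction on $k-i$, the front determines $M[\{i,\dots,k\}]$ whenever $k-i<S$. Every switch lies in a window of length $S$, and such a window includes every state. Thus all of $M$ is determined.

*(2) Four objectives.* A preference corresponds to the cubic $p(u)=w_1-w_2u+w_3u^2-w_4u^3$, with $\xi_j=L^{2j}p(j)$. A cubic with three positive roots and negative leading coefficient has $w>0$, as does every sufficiently close cubic.

The cubic $(\frac12-u)(k-\frac12-u)(k-u)$ vanishes at $k$ and is negative at all other positive integers. Adding a small positive constant gives an anchor for $k$.

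For $1\le i<k\le n$, put $q(u)=(i-u)(k-\frac12-u)(k-u)$. Then $q(j)\le-1/2$ for integers $j>i$ with $j\ne k$. Let $T=1+1/(1-\gamma)$. For $\alpha,\beta\in[-T,T]$, define
$$p(u)=q(u)+\frac{\alpha}{L}\,\frac{k-u}{k-i}+\beta L^{2i-1-2k}\,\frac{u-i}{k-i}.$$
As $L\to\infty$, the coefficients of $p$ converge to those of $q$, uniformly in $\alpha,\beta$. In units of $L^{2i-1}$, we have $\xi_i=\alpha$ and $\xi_k=\beta$. In the same units, $\xi_j\to0$ for $j<i$, and $\xi_j\to-\infty$ for all remaining $j$.

Let $E=\{1,\dots,i-1\}$. Fix one of $\alpha,\beta$ at $1$ and move the other from $-T$ to $T$. For sufficiently large $L$, this gives probes for $(E,k,i)$ and $(E,i,k)$, simultaneously for all $i<k$.

Lemma 2 and induction on $i$ now determine $M[\{1,\dots,i\}+k]$ for all $k>i$. The anchors supply the case $i=0$, and $i=n-1$ gives $M$. ∎

## Appendix C: Indistinguishable Environments

Write $z_+=\max(z,0)$. A state is *absorbing* if both its actions stay there. Its optimal value is then
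$$V_u=\frac{a_u+(\xi_u)_+}{1-\gamma}.\tag{4}$$

**Proof of Lemma 3.** The function $\Phi=\delta^\top V$ is continuous, positively homogeneous and piecewise linear. Divide the nonnegative orthant into finitely many polyhedral cones on which $\Phi$, $|\xi_t|$ and $|\xi_{t'}|$ are linear. At each generator of these cones, $\Phi$ vanishes if $\xi_t$ or $\xi_{t'}$ does. Hence, for some $C$,
$$|\Phi|\le C|\xi_t|\quad\text{and}\quad|\Phi|\le C|\xi_{t'}|\tag{5}$$
at all generators, and therefore on the whole orthant.

Let $p$ be uniform on the states other than $t,t'$. Extend the given kernel to a kernel $P_\varepsilon$ as follows. Action $0$ at both $t$ and $t'$ leads to $p$. Action $1$ leads to $p+\varepsilon\delta$ at $t$ and to $p-\varepsilon\delta$ at $t'$. These are probability vectors for small $\varepsilon\ge0$. Let $\mu$ be uniform on all states.

The values at the other states do not depend on $\varepsilon$, while
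$$V_t=a_t+\gamma p^\top V+(\xi_t+\varepsilon\gamma\Phi)_+,\qquad V_{t'}=a_{t'}+\gamma p^\top V+(\xi_{t'}-\varepsilon\gamma\Phi)_+ .$$
If $\varepsilon\gamma C<1$, then (5) shows that the two bracketed expressions have the same signs and zeros as $\xi_t$ and $\xi_{t'}$. The optimal actions therefore do not depend on $\varepsilon$.

On $W$ we have $\Phi=0$. Outside $W$, the two expressions are both positive or both negative. In every case $V_t+V_{t'}$ is independent of $\varepsilon$. Thus $F$, and with it the front, is independent of $\varepsilon$.

Finally, take a policy that uses action $1$ at $t$ and action $0$ at $t'$. Its occupancy measure under $P_0$ has $\rho(t,1)=1/S$ and $\rho(t',1)=0$. It violates equation (1) for $P_\varepsilon$ by $-\varepsilon\gamma\delta/S$. Hence the environments are inequivalent for $\varepsilon>0$. ∎

**Proof of Theorem 3.** We verify the hypothesis of Lemma 3.

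*Step 1: nine forms in a plane.* Suppose that $D\le3$ and that nine of the forms $\xi_u$ lie in a subspace of dimension at most two. We choose $t,t'$ among these nine and make all other states absorbing.

We claim that $t,t'$ can be chosen so that the other seven functions $|\xi_u|$, restricted to $W$, span a space of dimension at most two. If at most one of the nine forms is nonzero, include it among $t,t'$. Otherwise, rename actions so that the nonzero forms have angles in $[0,\pi)$, and let $t,t'$ have the two smallest angles, in that order.

- If $\xi_t,\xi_{t'}$ are independent, each of the other seven forms is $\beta\xi_{t'}-\alpha\xi_t$ with $\alpha,\beta\ge0$. On $W$, its absolute value is $\alpha|\xi_t|+\beta|\xi_{t'}|$.
- If they are parallel, then $\xi_t=0$ on $W$, and all seven forms restrict to multiples of one form.

This proves the claim. By (4), the seven value functions span a space of dimension at most five on $W$. Requiring also that $\mathbf 1^\top\delta=0$ gives at most six homogeneous conditions on seven coefficients, so a nonzero $\delta$ exists. This proves case 1.

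For case 2, we may now assume that no nine forms lie in a plane. Take a maximal subfamily in which any three or fewer forms are independent. Every form lies in the span of at most two of its members, and each such span contains at most eight forms. The size of the subfamily therefore tends to infinity with $S$.

*Step 2: two sets of absorbing states.* Since $K>1$, we can choose $\varepsilon>0$ with $(1+\varepsilon)^2\le\min(K,2)$. Choose an integer $L\ge10$ with $2/(L-1)\le\varepsilon$. Apply Lemma 6 to obtain a long sequence of states $1,2,\dots$, renaming actions as required.

Identify each linear form $a_u$ with its coefficient vector, and put
$$v_u=(1/m_u,\ a_u/m_u,\ x_u)\in\mathbb R^5 .$$
For each $s\in\{1,\dots,6\}$ and each pair $(u,u+1)$ with $u=7,9,\dots$, use the weights $(1+\tau,-\tau)$, where
$$\tau=\frac{y_u-y_s}{y_{u+1}-y_u}\in\Big(0,\frac1{L-1}\Big].$$
These weights sum to one, have absolute sum at most $1+\varepsilon$, and combine $y_u,y_{u+1}$ to $y_s$.

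For each pair, concatenate the six resulting combinations of $v_u,v_{u+1}$ into a vector in $\mathbb R^{30}$. Apply Lemma 5 to these vectors with $m=3$. Let $U$ and $U'$ be the states in the first and third blocks, and let $t,t'$ be two states in the second block. Thus
$$\{1,\dots,6\}<U<\{t,t'\}<U'.$$

Fix $s\le6$. Multiplying the two layers of weights gives weights $\omega_u$ such that, on each of $U$ and $U'$,
$$\sum\omega_u=1,\qquad\sum|\omega_u|\le\min(K,2),\qquad\sum\omega_uy_u=y_s .$$
In addition,
$$\sum_U\omega_uv_u=\sum_{U'}\omega_uv_u.\tag{6}$$
Put $\kappa=x_s-\sum_U\omega_ux_u$. Since $x_u\le x_s/10$ on $U$, we have $0.8x_s\le\kappa\le1.2x_s$. The last coordinate of (6) now gives
$$\sum_U\omega_uq_u=\sum_{U'}\omega_uq_u=q_s+\kappa X.\tag{7}$$

*Step 3: the kernel.* Make every state outside $\{1,\dots,6,t,t'\}$ absorbing. For the fixed $s$, define
$$c_u=\begin{cases}-m_s\omega_u/m_u,&u\in U,\\ \phantom{-}m_s\omega_u/m_u,&u\in U'.\end{cases}$$
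By (6), $\sum c_u=0$ and $\sum c_ua_u=0$. Since $m_s\le m_u$, we also have $\sum|c_u|\le2K$. The positive and negative parts of $c$ thus have equal mass, at most $K$. Hence there are probability vectors $p_s^0,p_s^1$ on $U\cup U'$ with
$$c=\frac{\gamma}{1-\gamma}\,(p_s^1-p_s^0).$$
Let action $j$ at $s$ lead to $p_s^j$. By (4),
$$V_s-\gamma(p_s^0)^\top V=a_s+m_sG_+,\qquad G=q_s-\sum_U\omega_u(q_u)_++\sum_{U'}\omega_u(q_u)_+ .\tag{8}$$

*Step 4: a common switching boundary.* We claim that
$$G_+=\kappa(-X)_+\quad\text{on }W.\tag{9}$$
Fix $w\in W$. One of $q_t,q_{t'}$ is nonnegative and one is nonpositive. By Lemma 6, $X$ and $Y$ are not both negative. There are three cases.

**(i) $X<0$ and $Y\ge0$.** Here $q_u$ decreases with $u$, so it is nonnegative on $U$ and nonpositive on $U'$. By (7), $G=-\kappa X$, as required.

**(ii) $X\ge0$ and $Y<0$.** Here $q_u$ increases with $u$, so it is nonpositive on $U$ and nonnegative on $U'$. By (7), $G=2q_s+\kappa X$. Choose $i\in\{t,t'\}$ with $q_i\le0$. Then
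$$q_s\le q_s-q_i\le-(x_s-x_i)X\le-0.9x_sX .$$
Since $\kappa\le1.2x_s$, it follows that $G\le0$.

**(iii) $X\ge0$ and $Y\ge0$.** If $q_u$ is nonnegative on $U$ and nonpositive on $U'$, then $G=-\kappa X\le0$. Otherwise, pairing an offending state with $t$ or $t'$ gives indices $s<i<j$ with $q_i\le0\le q_j$. The inequality $q_i\le q_j$ implies
$$y_iY\le(y_j-y_i)Y\le(x_i-x_j)X\le x_iX .$$
Using $q_j\ge0$ and $q_i\le0$, we obtain
$$0\le Z\le x_iX+y_iY\le2x_iX\le x_sX/5 .$$
Every $(q_u)_+$ is at most $Z$, so
$$G\le(Z-x_sX)+2Z+2Z\le0 .$$
This proves (9).

*Step 5: the dependence.* Carry out Step 3 for all six states $s$. By (8) and (9), the six functions $V_s-\gamma(p_s^0)^\top V$, restricted to $W$, lie in the span of the linear forms and $(-X)_+$. This space has dimension at most four. There is therefore a nonzero $z\in\mathbb R^6$ with $\sum_sz_s=0$ whose combination of these functions vanishes on $W$. Put
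$$\delta=\sum_{s=1}^6z_s(\mathbf 1_s-\gamma p_s^0).$$
Then $\delta^\top V=0$ on $W$ and $\mathbf 1^\top\delta=(1-\gamma)\sum_sz_s=0$. Also $\delta\ne0$, because $\delta_s=z_s$ for $s\le6$. Lemma 3 completes the proof. ∎
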